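# Locating the Wasserstein Ball Center: A Sharp Hardness Threshold in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein Ball Center (WBC) of $N$ distributions minimizes the largest Wasserstein distance to them. It was proposed as a fair alternative to the Wasserstein Barycenter (WB). In any fixed dimension, an exact WB can be computed in polynomial time, even when its support is free. We ask whether the same holds for WBC, and find that the radius and the center behave very differently. The radius $R$ can be approximated in time polynomial in the number of digits. However, already in the plane, finding a distribution within distance $(1-\varepsilon)R$ of a center is at least as hard as deciding the exact feasibility of convex quadratic inequalities. It is PosSLP-hard even for point clouds on a grid of polynomial size. This threshold is sharp, since every input lies within distance $R$ of every center. We also show that computing the exact value of any proper mixture of the WB and WBC objectives, in its decision form, is polynomial-time equivalent to convex quadratic feasibility. Finally, the worst-case algebraic degree of $R^2$ is $2^{\Theta(N)}$.

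## 1. Introduction

Summarizing distributions $\mu_1,\dots,\mu_N$ by a single one is a basic task in machine learning. The **Wasserstein barycenter** does so by minimizing the mean of $W^2(\nu,\mu_t)$, where $W$ is the 2-Wasserstein distance on $\mathbb R^d$. Wang, Li, Yang & Ding (2025) observed that this mean can be small while a minority input is left far away. They proposed the **Wasserstein ball center**, a minimizer of

$$R^2=\min_\nu\max_{1\le t\le N}W^2(\nu,\mu_t).\tag{1}$$

When the support of $\nu$ is prescribed, (1) is a linear program, for which they designed a fast interior point method. When the support is free, they use alternating minimization, which has no global guarantee.

For WB, the free-support problem is solvable exactly in polynomial time in every fixed dimension (Altschuler & Boix-Adserà, 2021). Moreover, every WBC is a WB for suitable weights. This suggests the following question.

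*Does fairness have a computational price, or can the ball center be located as efficiently as the barycenter?*

To compare the two models, for $\alpha\in[0,1]$ we define

$$F_\alpha(\nu)=(1-\alpha)\max_tW^2(\nu,\mu_t)+\frac\alpha N\sum_tW^2(\nu,\mu_t),\qquad \mathrm{OPT}_\alpha=\min_\nu F_\alpha(\nu).$$

Thus $\alpha=1$ gives WB and $\alpha=0$ gives WBC. We measure difficulty against two problems.

- **CQF** (convex quadratic feasibility): given rational convex polynomials $P_k$ of degree at most two, is there an $x\in[-1,1]^n$ with all $P_k(x)\le0$?
- **PosSLP**: given a straight-line program that builds an integer from $1$ using $+,-,\times$, is that integer positive?

Neither problem is known to lie in NP. A polynomial-time algorithm for PosSLP would simulate unit-cost exact arithmetic on a Turing machine, and would solve the sum-of-square-roots problem (Allender et al., 2009).

### 1.1. Our Main Contributions

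All inputs and outputs are finitely supported, with rational atoms and masses. Our main result is that the center is hard to locate even roughly.

**Theorem 1.1 (the center).** *Fix $\varepsilon\in(0,1)$. Given inputs in $\mathbb R^2$, it is CQF-hard to find a distribution within distance $(1-\varepsilon)R$ of some WBC. The task is PosSLP-hard even if every input is uniform on a set of integer points with polynomially bounded coordinates.*

Returning $\mu_1$ achieves distance at most $R$. So unless PosSLP is in P, no polynomial-time algorithm has a better constant guarantee than returning an input. In contrast, a nearly smallest ball is easy to find.

**Theorem 1.2 (the approximate radius).** *Fix $d$. Given rational $\alpha\in[0,1]$ and $\varepsilon>0$, a distribution $\nu$ with $F_\alpha(\nu)\le\mathrm{OPT}_\alpha+\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$. For $d=1$, an exact minimizer can be computed in polynomial time.*

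Our third result identifies the complexity of the exact value. Call an instance of (1) *$\gamma$-nondegenerate* if every input satisfies one of two conditions: it has weight at least $\gamma$ in some optimal weight vector (see Proposition 2.1), or it has squared distance at most $R^2-\gamma$ from some center.

**Theorem 1.3 (the exact radius).** *Fix $d\ge2$.*

1. *For each fixed rational $\alpha\in(0,1)$, deciding whether $\mathrm{OPT}_\alpha\ge r$ is polynomial-time Turing equivalent to CQF.*
2. *Deciding whether $R^2\ge r$ is CQF-hard. It is equivalent to CQF on $\gamma$-nondegenerate instances, with $\gamma\in(0,1]$ given in binary.*
3. *The number $R^2$ has algebraic degree $2^{O(N)}$. Whenever $4$ divides $N$, some planar instance has degree $2^{N/4}$.*

So any fixed positive weight on fairness turns a polynomial-time problem with a rational answer into a CQF-hard one. Theorem 1.2 follows from known results by standard arguments. The other two theorems rest on two geometric observations:

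*A planar cycle of atoms can make the barycenter switch between two matchings exactly when the weights cross a prescribed ellipsoid. Conversely, in fixed dimension, only polynomially many dual constraints matter near any point whose weights are bounded below.*

### 1.2. Related works

**Wasserstein barycenter.** WB was introduced by Agueh & Carlier (2011). It is NP-hard when the dimension grows (Altschuler & Boix-Adserà, 2022), or when sparsity is required (Borgwardt & Patterson, 2021). Neither source of hardness is present here: on our instances, a barycenter for any given rational weights is computable exactly in polynomial time. Werenski et al. (2022) recover the weights of a given barycenter by a convex quadratic program, under regularity assumptions. Section 3 shows that quadratic *constraints* on the weights appear for discrete inputs.

**Exact convex optimization.** Convex quadratic minimization over a polyhedron is in P (Kozlov et al., 1980). Tarasov & Vyalyi (2008) reduced PosSLP to semidefinite feasibility. We need the analogous reduction to CQF as a tool, and include a proof without claiming priority. Bürgisser & Jindal (2024) give conditional evidence that PosSLP is intractable, and Slot et al. (2025) review exact versus approximate convex optimization. The distinction between *almost optimal* and *near an optimum* follows Etessami & Yannakakis (2010), who used PosSLP to study it for Nash equilibria. Algebraic degrees of location problems were studied by Bajaj (1988).

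**Borrowed techniques.** Even cycles with two perfect matchings are a customary gadget in planar hardness proofs. Multiplication by commutators goes back to Ben-Or & Cleve (1992), and commutators of small rotations also drive the Solovay–Kitaev algorithm (Dawson & Nielsen, 2006).

## 2. Preliminaries

**Some notations.** We write $\mu_t=\sum_ja_{tj}\delta_{y_{tj}}$ with distinct atoms, $|\cdot|$ for the Euclidean norm, and $s_+=\max(s,0)$. A *point cloud* is a uniform distribution on a finite set. In a reduction, rational data are *small* if they have a polynomially bounded common denominator and polynomially bounded numerators.

An **ellipsoid function** is $q(x)=|Mx+b|^2-1$, with $M,b$ rational and $M$ of any rank. A constraint $|Mx+b|\le\rho$ with rational $\rho>0$ stands for the ellipsoid function $|Mx+b|^2/\rho^2-1$. Every positive rational $a/b$ can be written efficiently as a sum of $O(\log 2ab)$ rational squares: write it as $ab/b^2$ and expand $ab$ in binary.

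Let $\Delta_\alpha=\{\lambda:\sum_t\lambda_t=1,\ \lambda_t\ge\alpha/N\}$ and

$$V(\lambda)=\min_\nu\sum_t\lambda_tW^2(\nu,\mu_t).$$

The function $V$ is concave. A minimizer $\nu$ is a *$\lambda$-barycenter*. It is supported in the convex hull of the atoms, since otherwise projection onto the hull would lower its cost.

**Proposition 2.1.** *$\mathrm{OPT}_\alpha=\max_{\Delta_\alpha}V$. For every maximizer $\lambda$, called an optimal weight vector, every minimizer of $F_\alpha$ is a $\lambda$-barycenter.*

*Proof.* We have $F_\alpha(\nu)=\max_{\lambda\in\Delta_\alpha}\sum_t\lambda_tW^2(\nu,\mu_t)$. The distributions on the convex hull form a compact convex set on which each $W^2(\cdot,\mu_t)$ is convex and continuous. So the minimax theorem applies. For optimal $\nu$ and $\lambda$, we get $V(\lambda)\le\sum_t\lambda_tW^2(\nu,\mu_t)\le F_\alpha(\nu)=V(\lambda)$. □

A *tuple* $J$ selects one atom $y_{tJ_t}$ from each input. Its mean is $x_J=\sum_t\lambda_ty_{tJ_t}$, and its cost is the concave quadratic $C_J(\lambda)=\sum_t\lambda_t|y_{tJ_t}|^2-|x_J|^2$. For dual variables $\phi=(\phi_{tj})$, its *slack* is $\sigma_J(\lambda,\phi)=C_J(\lambda)-\sum_t\phi_{tJ_t}$.

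**Fact 2.2** (Altschuler & Boix-Adserà, 2021; Section 2.2, Theorem 1.2 and Lemmas 3.8–3.9 of the arXiv version).

1. *$V(\lambda)$ is the minimum of $\sum_J\pi_JC_J(\lambda)$ over couplings $\pi$ of all inputs. It is also the maximum of $\sum a_{tj}\phi_{tj}$ subject to all $\sigma_J\ge0$.*
2. *For fixed $d$ and rational $\lambda$, a rational $\lambda$-barycenter can be computed in polynomial time.*
3. *For fixed $d$ and rational $\lambda>0$ and $\phi$, one can list in polynomial time all tuples $J$ with the following property: at some point $z$, each $J_t$ uniquely minimizes $\lambda_t|z-y_{tj}|^2-\phi_{tj}$ over $j$. This list contains a tuple of minimum slack.*

**Fact 2.3** (quantifier elimination; Basu et al., 2006, Theorem 14.16). *Consider any finite system of inequalities of degree at most two in $(x,s)\in\mathbb R^n\times\mathbb R$, with $B$-bit integer coefficients. Every boundary point of its projection to the $s$-axis is a root of a nonzero integer polynomial of degree $2^{O(n)}$ whose coefficients have $B2^{O(n)}$ bits.*

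## 3. From Ellipsoids to Point Clouds

In this section we show that planar point clouds can encode any system of ellipsoids exactly.

**Theorem 3.1.** *Fix a rational $\alpha\in[0,1)$. Given ellipsoid functions $q_0,\dots,q_K$ on $\mathbb R^n$, a rational linear function $\ell$, and an integer $L\ge1$, put $\Psi=\ell+\sum_k(q_k)_+$. In polynomial time one can construct $N=4n$ planar point clouds and rationals $r$ and $\kappa>0$ such that*

$$\mathrm{OPT}_\alpha=r-\kappa\min_{\|x\|_1\le L}\Psi(x).$$

*If the data are small, the clouds can be given polynomially bounded integer coordinates.*

**Roadmap of the proof.** The variable $x$ is stored in the weights. Let $v_1,\dots,v_{2n}$ be the signed coordinate vectors of length $L/(1-\alpha)$. The inputs are indexed by $(i,+)$ and $(i,-)$, for $1\le i\le2n$. We call $\lambda$ *symmetric* if $\lambda_{i,+}=\lambda_{i,-}=\omega_i/2$, and then set $x=\sum_i\omega_iv_i$. As $\lambda$ ranges over the symmetric part of $\Delta_\alpha$, the point $x$ ranges over exactly $\{\|x\|_1\le L\}$.

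First we show that the costs of distant clusters add. Then we analyze a cycle cluster and tune it to a given ellipsoid. Finally we assemble the clusters. Throughout the construction every atom has mass one; normalizing multiplies all squared distances by a common factor.

**Step 1: separating clusters.** A *cluster* gives each input the same number of atoms.

**Lemma 3.2.** *Suppose the clusters lie in discs of diameter at most $D$, at mutual distance at least $8D$. Then for every $\lambda\in\Delta_0$, the value $V(\lambda)$ is the sum of the values of the clusters, and every $\lambda$-barycenter is a sum of $\lambda$-barycenters of the clusters.*

The proof is in Appendix A.

**Step 2: the cycle.** Let $h\ge2$ be an integer. List the lattice points on the boundary of $[0,h]^2$ counterclockwise as $p_1=0,p_2,\dots,p_{4h}$, with indices modulo $4h$. Edge $j$ joins $p_j$ to $p_{j+1}$ and has midpoint $o_j$. Given affine maps $u_j:\mathbb R^n\to\mathbb R^2$, put $y_{ij}=p_j+u_j(v_i)$. Input $(i,+)$ receives the atoms $y_{ij}$ with $j$ odd, and input $(i,-)$ those with $j$ even.

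For symmetric weights, serving edge $j$ from a point $z$ costs

$$\tfrac12\sum_i\omega_i\big(|z-y_{ij}|^2+|z-y_{i,j+1}|^2\big)=c_j+|z-z_j|^2,$$

where

$$z_j=o_j+\tfrac12\big(u_j(x)+u_{j+1}(x)\big),\qquad c_j=\tfrac12\sum_i\omega_i\big(|y_{ij}|^2+|y_{i,j+1}|^2\big)-|z_j|^2.\tag{2}$$

Let $c_{\rm odd}$ and $c_{\rm even}$ be the sums of $c_j$ over odd and even $j$.

**Lemma 3.3.** *Suppose all $|u_j(v_i)|\le\zeta:=1/(1000h)$. At symmetric weights the cycle has value $\min(c_{\rm odd},c_{\rm even})$. If the two sums differ, its unique barycenter is $\sum\delta_{z_j}$, taken over the cheaper parity class.*

*Proof.* Assume $c_{\rm odd}\le c_{\rm even}$; the other case follows by shifting the indices. The odd edges give value at most $c_{\rm odd}$, and we construct a matching dual solution.

Minkowski's inequality gives $|\sqrt{c_j}-\frac12|\le\zeta$, so $|c_j-\frac14|\le2\zeta$. Set $\phi_1=\frac14$ and $\phi_{j+1}=2c_j-\phi_j$ for $j<4h$. Then

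$$|\phi_j-\tfrac14|\le16h\zeta=0.016,\qquad \tfrac12\sum_j\phi_j=c_{\rm odd}.$$

The quantity $s_j=c_j-\frac12(\phi_j+\phi_{j+1})$ vanishes for $j<4h$, and $s_{4h}=c_{\rm even}-c_{\rm odd}\ge0$.

Let $f_{i,\pm}(z)$ be the minimum of $|z-y_{ij}|^2-\phi_j$ over the atoms of input $(i,\pm)$, and let $f=\sum\lambda_{i,\pm}f_{i,\pm}$. Integrating against transport plans shows that every $\nu$ costs at least $c_{\rm odd}+\int f\,d\nu$. We check that $f\ge0$.

Suppose $|z-o_j|\le\frac14$ for some $j$. Then $p_j$ and $p_{j+1}$ are within $\frac34$ of $z$, while every other lattice point is at distance at least $\frac{\sqrt5}2-\frac14>0.868$. Since $(0.868-\zeta)^2-(0.75+\zeta)^2>0.032$, each minimum is attained only at the appropriate endpoint of edge $j$. Hence $f(z)=|z-z_j|^2+s_j$.

Otherwise, for all odd $j$ and even $k$,

$$\tfrac12\big(|z-p_j|^2+|z-p_k|^2\big)=\big|z-\tfrac12(p_j+p_k)\big|^2+\tfrac14|p_j-p_k|^2\ge\tfrac5{16},$$

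because the pair either forms an edge or has $|p_j-p_k|^2\ge5$. Applying this to the nearest odd and even points gives $f(z)\ge(\sqrt5/4-\zeta)^2-0.266>0$.

This proves the value. If $s_{4h}>0$, a barycenter is supported on $z_1,\dots,z_{4h-1}$. For any $i$ with $\omega_i>0$, equality forces the plans to $(i,+)$ and $(i,-)$ to send $z_j$ to the two ends of edge $j$. The masses $m_j$ at $z_j$ therefore satisfy $m_{j-1}+m_j=1$ and $m_{4h}=0$. They alternate as claimed. □

**Step 3: encoding an ellipsoid.** Let $q(x)=\sum_{k=1}^sa_k(x)^2-1$ with $a_k$ affine, and take any $h\ge4s+4$. For a positive integer $T$, put

$$\theta=\frac{2T}{T^2+1},\qquad\beta=\frac2{T^2+1},\qquad\text{so that }\theta^2+(1-\beta)^2=1.$$

Define displacements of the even edges by

$$d_2=-d_4=(\beta,0),\qquad d_{4k+2}=-d_{4k+4}=(0,\theta a_k(x))\quad(1\le k\le s),$$

and $d_j=0$ for all other $j$. Set $u_1=0$ and $u_{j+1}=2d_j-u_j$. The recursion closes around the cycle because the displacements cancel in pairs. It gives $z_j=o_j+d_j$.

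If $A\ge1$ is an integer bounding all $|a_k(v_i)|$, then $|u_j(v_i)|\le4A/T$. So Lemma 3.3 applies when $T\ge4000hA$.

The sums of $|o_j|^2$ over odd and even edges agree, since both equal $\frac12\sum_j|p_j|^2-h/2$. The displaced midpoints lie on the horizontal axis, and $o_4-o_2=(2,0)$. Thus (2) gives

$$c_{\rm odd}-c_{\rm even}=-4\beta+2\beta^2+2\theta^2\sum_ka_k(x)^2=2\theta^2q(x).\tag{3}$$

The cycle therefore has value $c_{\rm odd}-2\theta^2q(x)_+$. Moreover, $c_{\rm odd}$ is affine in $\omega$, because the odd $z_j$ do not move.

**Step 4: assembling the instance.** For every $q_k$ we use this cycle and a mirror copy in which the labels $+$ and $-$ are exchanged. All cycles use the same $T$. At symmetric weights, their total value is

$$\sum_i\omega_ib_i-4\theta^2\sum_kq_k(x)_+$$

for computable rationals $b_i$. Put

$$r=\max_i\big(b_i+4\theta^2\ell(v_i)\big),\qquad \rho_i=r-b_i-4\theta^2\ell(v_i)\ge0.$$

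Write $\rho_i=\sum_le_{il}^2$ with rational $e_{il}$, adding zeros so that all the lists have equal length. For each $l$, add a *padding cluster* in which input $(i,\pm)$ has the single atom $(\pm e_{il},0)$. At symmetric weights its value is $\sum_i\omega_ie_{il}^2$.

Translate the clusters apart by integer vectors, as in Lemma 3.2. At symmetric weights we obtain $V=r-4\theta^2\Psi(x)$. Exchanging all labels $\pm$ swaps each cycle with its mirror copy and reflects each padding cluster, so it preserves $V$. By concavity, $V$ has a symmetric maximizer on $\Delta_\alpha$. Proposition 2.1 now gives the formula in Theorem 3.1.

If the data are small, so are $T$ and all coordinates. Clearing the common denominator finishes the proof. □

## 4. The Hardness of WBC

We need two algebraic lemmas, proved in Appendices B and C.

**Lemma 4.1.** *PosSLP reduces in polynomial time to CQF with coefficients from a fixed finite set and at most twelve variables per inequality.*

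**Lemma 4.2.** *From a CQF instance one can construct in polynomial time ellipsoid functions $q_0,\dots,q_K$ for which $\Psi=\sum_k(q_k)_+$ has the following properties.*

1. *If the instance is feasible, some point has $\Psi=0$ and $q_0<0$.*
2. *If it is infeasible, every minimizer of $\Psi$ has $q_0>0$.*
3. *The minimum is attained, and all coordinates of all minimizers are bounded by an absolute constant.*

*For the instances of Lemma 4.1, the resulting data are small.*

The second property says that infeasibility always shows up in one designated constraint. We will make the cycle of that constraint carry almost all the transport cost. Below, $L$ is a sufficiently large constant times the number of variables, so that every minimizer satisfies $\|x\|_1\le L/2$.

### 4.1. Locating the Center

*Proof of Theorem 1.1.* Apply Theorem 3.1 to Lemma 4.2, with $\alpha=0$ and $\ell=0$. Give the two cycles of $q_0$ a large side $h$, to be chosen below, and give the other cycles their minimum sides. We keep unit masses.

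Let $E$ be the sum, over all other clusters, of mass times squared diameter. Each cycle contributes to $b_i$ an amount within $1/250$ of half its side, so $\rho_i\le K+1$. The number of padding clusters is at most a polynomial in the input size plus $O(\log h)$. Hence $E$ is at most a polynomial times $\log h$, and we can choose a polynomially bounded $h$ with

$$h\ge100(1+E)/\varepsilon^2.\tag{4}$$

Define two reference measures $\nu_{\rm odd}$ and $\nu_{\rm even}$. In the two large cycles, they consist of the midpoints $o_j$ of the indicated parity. In all other clusters, both agree with the first input.

Take a minimizer $x$ of $\Psi$, with $q_0(x)<0$ in the feasible case. Its symmetric weights are optimal, so by Proposition 2.1 every center $\nu^*$ is a barycenter for them. Lemmas 3.2 and 3.3 and equation (3) determine $\nu^*$ on the large cycles. On each other cluster, $\nu^*$ has the correct mass and lies in the convex hull. Therefore

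$$W^2(\nu^*,\nu_{\rm odd})\le1+E\ \text{ if feasible},\qquad W^2(\nu^*,\nu_{\rm even})\le1+E\ \text{ if infeasible}.$$

Using $\nu_{\rm odd}$ as a candidate center gives

$$R^2\le4h(\tfrac12+\zeta)^2+E\le h+1+E.$$

In each large cycle, all odd midpoints except the four next to a corner are at distance at least $1$ from the support of $\nu_{\rm even}$. Thus $W(\nu_{\rm odd},\nu_{\rm even})\ge2\sqrt{h-2}$.

Now let $\hat\nu$ be within $(1-\varepsilon)R$ of some center. By (4), its distance to the correct reference measure is at most

$$(1-\varepsilon)\sqrt{h+1+E}+\sqrt{1+E}\le(1-0.8\varepsilon)\sqrt h<\sqrt{h-2}.$$

So $\hat\nu$ is strictly closer to the correct reference than to the other one. Solving two transportation problems therefore decides the CQF instance. Lemma 4.1 and the smallness statements give the claim about integer point clouds. □

### 4.2. The Exact Radius

*Proof of hardness in Theorem 1.3(1) and (2).* Apply Theorem 3.1 to Lemma 4.2 with $\ell=0$. Then $\mathrm{OPT}_\alpha\ge r$ holds exactly when $\min\Psi=0$, that is, when the CQF instance is feasible.

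For $\alpha=0$, a minimizer with $\|x\|_1\le L/2$ is represented by weights that are all at least $1/(2N)$. So these instances are $1/(2N)$-nondegenerate. Embedding the plane in $\mathbb R^d$ changes no optimal value, by projection. □

*Proof of Theorem 1.3(3).* By Fact 2.2(1), $R^2\ge s$ holds exactly when some $\lambda\in\Delta_0$ satisfies $\sum_J\pi_JC_J(\lambda)\ge s$ for every vertex $\pi$ of the coupling polytope. Fact 2.3 gives the upper bound.

For the lower bound, let $k_1<\dots<k_n$ be primes, and take

$$q_j(x)=\Big(\frac{2x_j}{k_j+1}\Big)^2+\Big(\frac{k_j-1}{k_j+1}\Big)^2-1=\frac{4(x_j^2-k_j)}{(k_j+1)^2},\qquad \ell(x)=-\frac{\sum_jx_j}{(k_n+1)^2}.$$

The right derivative of $(q_j)_+$ at $\sqrt{k_j}$ exceeds $(k_n+1)^{-2}$. Hence $\Psi$ is minimized at $x_j=\sqrt{k_j}$. With $L=nk_n$, Theorem 3.1 makes $R^2$ a nonconstant rational affine function of $\sum_j\sqrt{k_j}$, which has degree $2^n$. □

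## 5. Our Algorithms for Free-Support WBC

Both algorithms use the ellipsoid method in the bit model (Grötschel et al., 1988).

### 5.1. Approximating the Radius

*Proof of Theorem 1.2.* For rational $\lambda$, compute a barycenter $\nu_\lambda$ by Fact 2.2(2), and then the vector $w_\lambda=(W^2(\nu_\lambda,\mu_t))_t$. Its entries are bounded by the squared diameter of the atoms. The linear function $\langle w_\lambda,\cdot\rangle$ dominates $V$ and agrees with it at $\lambda$. With this oracle, the ellipsoid method maximizes $V$ over $\Delta_\alpha$ to accuracy $\varepsilon$ in polynomial time.

Let $\Lambda$ consist of the queries and the output, and put $\tilde V=\min_{\lambda\in\Lambda}\langle w_\lambda,\cdot\rangle$. The same run is valid for $\tilde V$, so $\max_{\Delta_\alpha}\tilde V\le\mathrm{OPT}_\alpha+\varepsilon$. Linear programming duality gives a computable convex combination $\bar w$ of the $w_\lambda$ with $\max_{\Delta_\alpha}\langle\bar w,\cdot\rangle\le\mathrm{OPT}_\alpha+\varepsilon$. By convexity, the same mixture of the $\nu_\lambda$ is the required distribution.

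On the line, the monotone coupling is optimal for every $\lambda$, and barycenters are unique. So $V$ is a single concave quadratic. We maximize it exactly (Kozlov et al., 1980) and return the corresponding barycenter. □

### 5.2. Reducing the Exact Problem to CQF

Let $\alpha>0$ be given in binary, and let $G$ be the squared diameter of the atoms. In Fact 2.2(1) we may require $|\phi_{tj}|\le(N+1)G$. Indeed, raising each block $\phi_t$ in turn as far as feasibility allows leaves it with oscillation at most $G$. We can then shift constants so that $\phi_{t1}=0$ for $t\ge2$, and use $0\le V\le G$ to bound the first block.

Let $\mathcal P$ be the polytope of pairs $(\lambda,\phi)$ satisfying these bounds, $\lambda\in\Delta_\alpha$, and $\sum a_{tj}\phi_{tj}\ge r$. For a set $\mathcal T$ of tuples, put

$$\mathcal K_{\mathcal T}=\{\xi\in\mathcal P:\sigma_J(\xi)\ge0\text{ for all }J\in\mathcal T\}.$$

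Let $\mathcal K$ be the set obtained from all tuples. Then $\mathrm{OPT}_\alpha\ge r$ exactly when $\mathcal K\ne\emptyset$.

**The high level idea.** The set $\mathcal K$ has exponentially many constraints and may have no interior. We show that it has a short description near every point. This lets us run the ellipsoid method on a neighborhood of $\mathcal K$, which has substantial volume whenever $\mathcal K$ is nonempty.

**Lemma 5.1.** *Fix $d$. One can compute a rational $\delta>0$ in polynomial time with the following property. For every rational $\xi$, one can compute in polynomial time a set $\mathcal T$ such that $\mathcal K_{\mathcal T}$ and $\mathcal K$ agree on the cube $\{\xi':\|\xi'-\xi\|_\infty\le\delta\}$.*

*Proof.* We may assume that there is more than one tuple. Let $\chi$ be $(\alpha/N)^2$ times the smallest squared distance between two atoms of the same input. Choose $\delta$ so that every slack varies by at most $\chi/4$ on the intersection of $\mathcal P$ with any such cube. The explicit formula for $\sigma_J$ gives such a $\delta$ with polynomially many bits.

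If the cube misses $\mathcal P$, take $\mathcal T=\emptyset$. Otherwise find a rational $(\lambda,\phi)$ in their intersection, and let $\mathcal T$ be the list from Fact 2.2(3). If some slack at this point is below $-\chi/2$, both $\mathcal K_{\mathcal T}$ and $\mathcal K$ miss the cube.

Suppose all slacks are at least $-\chi/2$, and let $J\notin\mathcal T$. At $z=x_J$, some index $J_t$ is not the unique minimizer in Fact 2.2(3). Replace it by another index $j$ that does at least as well, and call the new tuple $J'$. For any tuple $I$,

$$\sum_s\big(\lambda_s|z-y_{sI_s}|^2-\phi_{sI_s}\big)=\sigma_I+|z-x_I|^2.$$

Consequently,

$$\sigma_J\ge\sigma_{J'}+|x_J-x_{J'}|^2=\sigma_{J'}+\lambda_t^2|y_{tJ_t}-y_{tj}|^2\ge\chi/2.$$

So every omitted constraint holds throughout the intersection of the cube with $\mathcal P$. □

*Proof of the upper bounds in Theorem 1.3(1) and (2).* Let $\mathcal K^+$ be the Euclidean $\delta/2$-neighborhood of $\mathcal K$. Run the central-cut ellipsoid method on $\mathcal K^+$.

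At a query point $\xi$, compute $\mathcal T$ by Lemma 5.1. Ask the CQF oracle whether $\mathcal K_{\mathcal T}$ is empty, and whether it meets the Euclidean ball of radius $\delta$ around $\xi$. In the first case $\mathcal K$ is empty. In the second case $\mathcal K$ is nonempty. In either case we stop.

Otherwise, the projection $\xi^\circ$ of $\xi$ onto $\mathcal K_{\mathcal T}$ satisfies $|\xi^\circ-\xi|>\delta$. Hence

$$\langle\xi^\circ-\xi,\,z-\xi\rangle\ge\delta^2/2\qquad\text{for all }z\in\mathcal K^+.\tag{5}$$

Every $z\in\mathcal K_{\mathcal T}$ satisfies $|z-\xi^\circ|^2\le|z-\xi|^2-|\xi^\circ-\xi|^2$. So bisection with the oracle, first on the squared distance and then on the coordinates, finds $\xi^\circ$ to any polynomial number of bits. By the margin in (5), this gives a valid rational cut.

After polynomially many cuts, the ellipsoid has smaller volume than a ball of radius $\delta/2$. We then conclude that $\mathcal K$ is empty. This proves (1), with $\alpha>0$ allowed as part of the input.

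For (2), consider $\max\{V(\lambda):\lambda\in\Delta_0,\ \lambda_t\ge\gamma\}$. It equals $R^2$ if input $t$ meets the first nondegeneracy condition, and is at most $R^2-\gamma^2$ if it meets the second. The method of Section 5.1 distinguishes these cases.

Inputs of the second kind have weight zero in every optimal vector, so we discard them. For the remaining $N'$ inputs, averaging their witnessing vectors gives an optimal vector with all entries at least $\gamma/N'$. Thus $R^2$ equals $\mathrm{OPT}_\gamma$ of the remaining instance, and the algorithm above applies. □

## 6. Conclusion

In fixed dimension, a nearly smallest Wasserstein ball can be found efficiently. Yet in the plane, locating an optimal center better than an input does, by any constant factor, is CQF-hard and PosSLP-hard. Neither the barycenter nor the fixed-support WBC has this obstruction. These lower bounds are relative to CQF and PosSLP, and do not establish NP-hardness.

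Our upper bounds leave two questions open. The first is whether the exact radius reduces to CQF on degenerate instances. The second is whether a CQF oracle suffices to approximate the center itself.

## A. Proof of Lemma 3.2

Let cluster $c$ have disc $D_c$, mass $M_c$, and inputs $\mu_{tc}$. Let $U_c$ be the $3D$-neighborhood of $D_c$; these neighborhoods are disjoint.

Given $\nu$, restrict it to $U_c$ and scale the restriction down to mass $M_c$ if necessary. Project it onto $D_c$, and add mass inside $D_c$ to reach $M_c$. Call the result $\nu_c$.

Fix an optimal plan from $\nu$ to $\mu_t$, and let $e_t$ be its mass outside $\bigcup_cU_c\times D_c$. This mass costs at least $9D^2e_t$. Also $\sum_c(\nu(U_c)-M_c)_+\le e_t$. Discarding the outside mass and applying the scaling therefore removes at most $2e_t$ mass from the plan. Projection does not increase the remaining cost, and the plan can be completed within clusters at cost at most $2D^2e_t$. Hence

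$$\sum_cW^2(\nu_c,\mu_{tc})\le W^2(\nu,\mu_t)-7D^2e_t.$$

So $V(\lambda)$ is at least the sum of the cluster values, and the reverse inequality is immediate. If $\nu$ is a barycenter, then $e_t=0$ whenever $\lambda_t>0$. Its restrictions to the $U_c$ then have the correct masses and their costs add. Each must therefore be a barycenter. □

## B. Quaternion Programs and the Proof of Lemma 4.1

Identify $\mathbb R^4$ with the quaternions, with basis $1,\mathbf i,\mathbf j,\mathbf k$. A *program* is a sequence of products $z=gh$. Each factor is an earlier term, the conjugate of one, or a constant from a fixed finite set of rational unit quaternions.

Introduce a variable in $\mathbb R^4$ for each term. For each product, impose the eight ellipsoid constraints

$$|g-c\bar h|^2+|2c+z/2|^2\le(5/2)^2,\qquad c\in\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}.\tag{6}$$

**Lemma B.1.** *The true values satisfy (6) with equality. If all the corresponding ellipsoid functions are at most $\tau\ge0$, the $l$-th variable is within $30^l\tau$ of its true value.*

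*Proof.* Equality follows from $\langle g,c\bar h\rangle=\langle gh,c\rangle$ and the unit norms. Let $e_g,e_h,e_z$ be the deviations from the true values. A convex function dominates its linearization, so

$$\tfrac{25}4\tau\ge-4(|e_g|+|e_h|)+2\langle c,e_z\rangle-\tfrac12|e_z|.$$

Some $c$ has $\langle c,e_z\rangle\ge|e_z|/2$. Thus $|e_z|\le13\tau+8(|e_g|+|e_h|)$, and induction finishes the proof. □

Let $\varrho$ be conjugation by $(1+\mathbf i+\mathbf j+\mathbf k)/2$, which sends $\mathbf i\mapsto\mathbf j\mapsto\mathbf k\mapsto\mathbf i$. We use two operations, each taking a constant number of products:

$$g\star h=[\varrho g,\varrho^2h],\qquad\Pi(g)=g\,\mathbf i\,g\,\bar{\mathbf i}.$$

Here $[g,h]=gh\bar g\bar h$. Write a unit quaternion as $g=g_0+\eta\mathbf i+w$, with $w$ in the span of $\mathbf j,\mathbf k$. For unit $g,h$, direct multiplication gives

$$[g,h]=1+2(\operatorname{Im}g\times\operatorname{Im}h)\bar g\bar h,\qquad\operatorname{Im}\Pi(g)=2\eta(g_0\mathbf i-\mathbf i\times w).\tag{7}$$

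**Lemma B.2.** *For $k\ge1$, a program of length $O(k)$ produces a "seed" $g$ with $g_0>0$, $|w|\le\eta/10$, and $0<\eta\le2^{-2^k}$.*

*Proof.* Start from $(39999+400\mathbf i)/40001$ and iterate $g\mapsto\Pi(g\star g)$. Suppose $g_0>0$, $0<\eta\le1/100$, and $|w|\le\eta/10$. Then $|g-1|\le0.011$, and (7) gives

$$g\star g=1+2\eta^2(\mathbf i+e),\qquad|e|\le0.21+1.21\cdot0.022<\tfrac14.$$

By the second formula in (7), applying $\Pi$ restores all three assumptions, with new $\mathbf i$-coordinate in $(0,5\eta^2]$. So $5\eta\le20^{-2^k}$ after $k$ rounds. □

Regard subsequent terms as analytic functions of $u=\operatorname{Im}g$, with $g_0=\sqrt{1-|u|^2}$. For $e\ge1$, a term has *type $(a,e)$* if it equals $1+a\eta^e\mathbf i+O(|u|^{e+1})$ as $u\to0$. By (7):

- $\Pi(g)$ has type $(2,1)$.
- Quaternion conjugation changes $(a,e)$ to $(-a,e)$.
- The product of types $(a,e)$ and $(b,e)$ has type $(a+b,e)$.
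- The operation $\star$ takes types $(a,e)$ and $(b,f)$ to $(2ab,e+f)$.

*Proof of Lemma 4.1.* Replace the output $v$ of the straight-line program by $2v-1$, so that it is nonzero, and let $s$ be the resulting length. Represent an integer $v$ by a pair $(A,B)$ of terms of types $(vb,e)$ and $(b,e)$, where $b$ is a positive integer.

The pair $(\Pi(g),\Pi(g))$ represents $1$, and $(\bar A,B)$ represents $-v$. Products and sums are represented by

$$(A\star A',\ B\star B')\qquad\text{and}\qquad\big((A\star B')(B\star A'),\ B\star B'\big).$$

After $O(s)$ products we obtain a term of type $(vb,e)$ for the output $v$, with $e\le2^s$.

Its $\mathbf i$-coordinate is computed from $(g_0,u)$ by $O(s)$ arithmetic operations. It therefore extends holomorphically to the polydisc $|u_1|,|u_2|,|u_3|\le\frac12$, where it is bounded by some $H=2^{2^{O(s)}}$. At the seed, $\|u\|_\infty=\eta$. Cauchy's estimate on the complex line through $u$ shows that this coordinate differs from $vb\eta^e$ by at most $2H(2\eta)^{e+1}$.

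A seed with a suitable $k=O(s)$ makes this error smaller than $\eta^e$. The coordinate then has the sign of $v$. By Lemma B.1, the system (6) has exactly one solution, and it lies in the unit box. Adding the inequality that this coordinate be nonnegative gives the required CQF instance. □

## C. Proof of Lemma 4.2

The idea is to shrink the variables until a paraboloid is indistinguishable from a sphere. All constants in this section are absolute, and vector errors are measured in $\|\cdot\|_\infty$.

**Normalization.** Using an $LDL^\top$ factorization, sums of rational squares, and positive scaling, write

$$P_k(x)=|M_kx|^2-\langle b_k,x\rangle-c_k,\qquad|M_kx|\le\|x\|_\infty,\qquad\|b_k\|_1+|c_k|\le1.$$

Let $s^*=\min_{\|x\|_\infty\le1}\max_kP_k(x)_+\in[0,1]$. By Fact 2.3 and Cauchy's root bound, either $s^*=0$ or $s^*\ge2^{-2^{\rm poly}}$. Lemma B.2 gives a seed of polynomial length such that $\eta$ is below any required absolute constant, and so is $\eta/s^*$ when $s^*>0$.

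Applying $\star$ to copies of $\Pi(g)$ gives terms of type $(2^{2e-1},e)$ for $e=2,4,5$. Dividing their $\mathbf i$-coordinates by $2^{2e-1}$ gives numbers $\eta_e=\eta^e(1+O(\eta))$. Let $l$ be the length of the whole program. Write $\hat g$ and $\hat\eta_e$ for the corresponding expressions in its variables.

**The constraints.** Besides (6), introduce $X,U,Y\in\mathbb R^n$ and $S\in\mathbb R$. For all $i$, $k$ and both signs, impose

$$|\hat\eta_2\pm X_i-1|\le1,\tag{8}$$

$$|\hat g\pm(X_i\mathbf i-U_i)-\hat\eta_4|\le1,\qquad|\hat g\pm(U_i\mathbf i-Y_i)-\hat\eta_5|\le1,\tag{9}$$

$$|M_kX|^2+\Big(1-\tfrac12\big(\langle b_k,Y\rangle+c_k\hat\eta_4+S\big)\Big)^2\le1.\tag{10}$$

**An intended solution.** Let $x$ attain $s^*$. Give the program variables their true values, and set

$$X=\eta_2x,\qquad U=\eta X/g_0,\qquad Y=\eta U/g_0,\qquad S=\eta^4s^*+C_0\eta^5.$$

Then (8) holds. Since $|g+z|^2-1=2\langle g,z\rangle+|z|^2$, the two ellipsoid functions in (9) are at most $-\eta^4+O(\eta^5)$ and $-2\eta^5+O(\eta^6)$. The one in (10) equals $\eta^4P_k(x)-S+O(\eta^5)$. So all constraints hold for a sufficiently large absolute integer $C_0$.

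Define the linear expression $Z_0=S-2C_0\hat\eta_5$. At the intended solution, $-1<Z_0<\eta^4s^*$.

**Nearly feasible points.** Suppose $s^*>0$ and all ellipsoid functions so far are at most $\tau\ge0$. Put $\delta=30^l\tau$, and suppose $\delta\le\eta^4$. By Lemma B.1, the program variables have error at most $\delta$. Dropping nonnegative square terms in (8) and (9) gives

$$|X_i|\le\eta_2+O(\delta),\qquad|\eta X_i-g_0U_i|=O(\eta^4),\qquad|\eta U_i-g_0Y_i|=O(\eta^5+\delta).$$

Let $x$ be the projection of $X/\eta_2$ onto $[-1,1]^n$. Then $X=\eta^2x+O(\eta^3)$ and $Y=\eta^4x+O(\eta^5+\delta)$. Now (10) gives $S\ge\eta^4P_k(x)-O(\eta^5+\delta)$ for every $k$. Since $\eta/s^*$ is sufficiently small, there is an absolute $C\ge1$ with

$$Z_0\ge\tfrac12\eta^4s^*-C\delta.\tag{11}$$

**The designated constraint.** Choose $m=O(l)$ with $2^m\ge2C\cdot30^l$. Add variables $Z_1,\dots,Z_m$ and the constraints $|Z_{j-1}-2Z_j\pm1|\le1$. These and all earlier constraints form $q_1,\dots,q_K$. Finally, let

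$$q_0=(1+Z_m/8)^2-1.$$

Extend the intended solution by $Z_j=2^{-j}Z_0$. If $s^*=0$, it has $\Psi=0$ and $q_0<0$. This proves property 1.

Suppose $s^*>0$, and put $\rho=2^{-m}\eta^4s^*$. The intended solution has $\Psi\le3\rho/8$. Consider any point with $q_0\le0$, so that $Z_m\le0$, and let $\tau$ be its value of $\Psi$. If $30^l\tau>\eta^4$, then $\tau>\rho$. Otherwise (11) applies. The new constraints give $|Z_{j-1}-2Z_j|\le\tau/2$, hence $|Z_m-2^{-m}Z_0|\le\tau/2$. Therefore

$$0\ge Z_m\ge\rho/2-\tau/2-\tau/2.$$

In both cases $\tau\ge\rho/2$, so the point is not a minimizer. This proves property 2.

The set $\{\Psi\le1\}$ is closed and contains the intended solution. On this set, (6) bounds the program variables by an absolute constant. Then (8)–(10) bound $X,U,Y,S$ in turn, and the halving constraints bound all $Z_j$. This proves property 3.

Apart from $M_k,b_k,c_k$, all coefficients come from a fixed finite set. For the instances of Lemma 4.1, these can also be chosen from a fixed finite set, so the data are small. □
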